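# Sharp efficiency bounds for misspecification-robust one-sample survival tests with a finite-dimensional reference curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-arm survival trials are often analysed against a parametric reference curve fitted to a historical cohort. Danzer and Schmidt corrected the one-sample log-rank test for the sampling error of this curve, assuming a correct model. We determine how much power against local proportional hazards alternatives can be retained if the level must hold without the model. The cohort is condensed into $q$ asymptotically linear estimates before the follow-up of the new trial is known. Tests may use these estimates up to asymptotically negligible digits. The new trial is subject to the historical censoring and to administrative censoring of its own.

We show that every such summary has at most $q$ knots, and that no valid test beats the two-sample log-rank test stopped at the last knot within the trial's follow-up. If administrative follow-up may have any distribution on $[\tau_0,\tau_1]$, the best guaranteed efficiency relative to the two-sample log-rank test is exactly $\eta^{1/q}$. Here $\eta$ is the ratio of the expected numbers of historical events by $\tau_0$ and by $\tau_1$. For uniform accrual of some minimal length, a bounded allocation ratio and a continuous event density, the smallest worst-case loss is asymptotically an explicit constant times $q^{-2}$. Both bounds are matched by weighted one-sample log-rank tests. Their weights are tuned to the historical distribution, but their level does not depend on correct tuning.

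## 1 Introduction

When randomisation is not feasible, a new treatment is often assessed by comparing the survival of a single cohort with a reference curve, usually by the one-sample log-rank test [2]. The curve tends to be a parametric fit to an earlier study. A few estimates and their standard errors then stand in for all patients of that study. The same estimates may serve several later trials, or several analyses of one trial, and these will often have less follow-up than the historical cohort.

The sampling error of a non-parametric reference curve was studied in [5], and a valid test based on the historical survival curve was given in [7]. Danzer and Schmidt [6] derived the variance correction for a curve estimated by maximum likelihood. Their theory assumes a correct model, and they suggest the sandwich estimator of [17] as a way to gain robustness. The simulations in [14] show that misspecification can matter considerably.

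We ask how far such a robustification can go. Both the test and the method of estimation may be changed freely, and only the number $q$ of parameters is fixed. In the asymptotic setting described below, we find the best efficiency that can be guaranteed over a range of follow-up designs. The value is exact for every $q$ when the follow-up distribution is arbitrary, and asymptotically exact in $q$ under uniform accrual. Maximum likelihood fits of the usual families are far from it. Their efficiency is zero as soon as historical events occur after the follow-up of the new trial has ended.

The closest general theory is that of Hu, Wang, Li and Miao [9]. They derive the semiparametric efficiency bound for combining individual data with a given summary statistic, and the gain from adding a further one (see also [4]). Within a correct parametric model, maximum likelihood summaries lose nothing asymptotically [10]. The efficiency of particular survival summaries relative to the log-rank test is computed in [15, 11]. These works evaluate specified summaries. We optimise over all summaries of a given dimension, and we are not aware of an earlier bound of this kind. The tools are classical: local asymptotic normality [16], weighted log-rank statistics [8], a dimension count as in the theory of widths [12], and equidistribution of knots [3].

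Section 2 sets up the notation. Sections 3 and 4 describe the summaries and tests that are admitted. The bounds are presented in Section 5, evaluated for an example in Section 6 and discussed in Section 7. Formal statements and complete proofs are collected in the Supplementary Material.

## 2 Notation

Following [6], the historical cohort is group A and the new cohort is group B. The groups are independent and have sizes $n_A$ and $n_B$. In group $x$ we observe i.i.d. copies of $X_x=\min(T_x,C_x)\le t_{\max}$ and $\delta_x=\mathbb 1(T_x\le C_x)$, where $T_x$ and $C_x$ are independent. We write $N_x$ and $Y_x$ for the aggregated counting and at-risk processes, and $\hat\Lambda_x=\int dN_x/Y_x$ for the Nelson–Aalen estimator. The hypothesis of interest is
$$H_0\colon\ \Lambda_{T_B}(t)=\Lambda_{T_A}(t)\quad\text{for all }t\in[0,t_{\max}].$$

Fix a baseline hazard $\lambda$ with cumulative hazard $\Lambda$. When both groups have this hazard, let $y_x(t)=\mathbb P[X_x\ge t]$ and $M_x=N_x-\int Y_x\,d\Lambda$. The probability that a historical patient has an observed event by time $t$ is
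$$\mu(t)=\int_0^t y_A\,d\Lambda .$$
We also write $\mu$ for the corresponding measure. For fixed $0<\tau_0<\tau_1\le t_{\max}$ we use the following assumptions.

- **(A1)** $\lambda>0$ on $(0,t_{\max}]$, $\Lambda(t_{\max})<\infty$ and $y_A(\tau_1)>0$.
- **(A2)** $C_B$ is distributed as $\min(C_A,R)$, where $R\in(0,\tau_1]$ is an independent administrative censoring time. Moreover, $n_B/n_A\to\pi\in(0,\infty)$.
- **(A3)** The density $m=y_A\lambda$ of $\mu$ is continuous on $(0,\tau_1]$.

The first two hold throughout, and (A3) is needed only for uniform accrual. If the historical cohort is uncensored before $\tau_1$, then (A2) admits every censoring distribution on $(0,\tau_1]$.

A *design* $d$ consists of $\pi$ and the distribution of $R$. We put $r(t)=\mathbb P[R\ge t]$, so that $y_B=ry_A$. The *horizon* of the design is $\tau=\sup\{t\colon r(t)>0\}$.

For bounded measurable functions $h$ and $k$, let $\mathbb P^{h,k}$ be the distribution of the data when group A has hazard $\lambda e^{h/\sqrt{n_B}}$ and group B has hazard $\lambda e^{k/\sqrt{n_B}}$. The censoring distributions remain fixed. Every $\mathbb P^{h,h}$ satisfies $H_0$. For a constant $\gamma>0$, $\mathbb P^{0,-\gamma}$ is a proportional hazards alternative in favour of the new treatment.

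Fix a one-sided level $\alpha\in(0,1)$ and let $z_\alpha=\Phi^{-1}(1-\alpha)$. The two-sample log-rank test with all data cut off at time $s$ has limiting power $\Phi(\gamma\sqrt{I_d(s)}-z_\alpha)$ under $\mathbb P^{0,-\gamma}$ [8, 13], where
$$I_d(s)=\int_0^s g\,d\mu,\qquad g=\frac{r}{1+\pi r}.$$
Our benchmark is $I_d=I_d(\tau)$.

## 3 Parametric summaries

A *$q$-parameter summary* is an $\mathbb R^q$-valued statistic $\hat\theta_A$ of group A that is asymptotically linear under $\mathbb P^{0,0}$. That is, for some $\theta_A$ and some centred, square-integrable $\phi$,
$$U_n:=\sqrt{n_A}\,(\hat\theta_A-\theta_A)=n_A^{-1/2}\sum_{i=1}^{n_A}\phi(X_{A,i},\delta_{A,i})+o_{\mathbb P}(1).\tag{1}$$

The estimator in [6] is of this type. If $\lambda=\lambda(\theta_A,\cdot)$ belongs to a regular family with Fisher information $\mathcal I$ (Section VI.1.2 of [1]), the maximum likelihood estimator has
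$$\phi=\mathcal I(\theta_A)^{-1}\int\nabla_\theta\log\lambda(\theta_A,t)\,dM_{A,1}(t),\tag{2}$$
where $M_{A,1}$ is the martingale of a single patient. Under their usual regularity conditions, landmark survival rates, quantiles and restricted means also satisfy (1).

Our constructions use bounded deterministic weight functions $K=(K_1,\dots,K_q)^T$ on $(0,\tau_1]$. The historical study reports
$$\hat\theta_A=\int K\,d\hat\Lambda_A\qquad\text{with covariance estimate}\qquad\hat\Sigma_A=n_A\int KK^T\,\frac{dN_A}{Y_A^2}.\tag{3}$$
Any curve $\Lambda_{\rm ref}$ with $\int K\,d\Lambda_{\rm ref}=\hat\theta_A$ can serve as the reference curve. For positive weights on disjoint intervals, it can be taken to be piecewise exponential.

## 4 Testing procedures

Let $\mathbf B_n$ denote the data of group B, and let $\xi$ be an independent standard normal vector in $\mathbb R^q$. A sequence of tests $\varphi_n$ is *based on the summary* if there are measurable $[0,1]$-valued functions $\psi_n$ such that
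$$\mathbb E^{0,0}\big|\varphi_n-\psi_n(U_n+\varepsilon_n\xi,\mathbf B_n)\big|\to0\quad\text{for every sequence }\varepsilon_n\to0.\tag{4}$$
Thus the decision must not hinge on digits of $\hat\theta_A$ that are negligible compared with $n_A^{-1/2}$. Without such a condition, the whole historical data set could be encoded in the remote digits of one number.

The functions $\psi_n$ may depend on $\lambda$, on the censoring distributions and on the design. Limits of variance estimates are therefore available at no cost. For example, suppose a test rejects when $Z_n\le-z_\alpha$, where $Z_n$ is asymptotically normal and $Z_n=W_n+c^TU_n+o_{\mathbb P}(1)$ for a statistic $W_n$ of group B. Then (4) holds with $\psi_n(u,\mathbf B_n)=\mathbb 1(W_n+c^Tu\le-z_\alpha)$. By the proof of Theorem 1 in [6], the corrected one-sample log-rank test has this form, with any consistent variance estimator.

We call a test *valid* if
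$$\limsup_n\mathbb E^{h,h}[\varphi_n]\le\alpha\quad\text{for every bounded }h.\tag{5}$$
This asks for robustness only against misspecification of order $n^{-1/2}$. It is equivalent to require (5) only for polynomials $h$ (Lemma 1), so smoothness assumptions on the misspecification do not change our results.

For the summary (3), take $c\in\mathbb R^q$ such that $K_c=c^TK$ vanishes after some time $s$ with $r(s)>0$. We reject $H_0$ if
$$Z_c=\frac{\sqrt{n_B}\,\big(\int K_c\,d\hat\Lambda_B-c^T\hat\theta_A\big)}{\sqrt{\hat V_1+\hat V_2}}\le-z_\alpha,\qquad \hat V_1=n_B\int K_c^2\,\frac{dN_B}{Y_B^2},\quad \hat V_2=\frac{n_B}{n_A}\,c^T\hat\Sigma_Ac.\tag{6}$$
When $Y_B(s)>0$, the difference in the numerator equals $\int(K_c/Y_B)(dN_B-Y_B\,d\Lambda_{\rm ref})$. So this is a weighted one-sample log-rank test whose variance has two components, as in [6]. It is valid in the sense of (5). It also has asymptotic level $\alpha$ under any fixed common hazard and any independent censoring, provided that both groups remain at risk at $s$ with positive probability and the limiting variance is positive (Lemma 4).

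## 5 Efficiency bounds

The *efficiency* $e(\hat\theta_A,d)$ of a summary in design $d$ is the supremum of all $e\ge0$ for which some valid test based on the summary satisfies
$$\liminf_n\mathbb E^{0,-\gamma}[\varphi_n]\ge\Phi\big(\gamma\sqrt{e\,I_d}-z_\alpha\big)\quad\text{for all }\gamma>0.$$
This is the Pitman efficiency relative to the two-sample log-rank test on the individual data. For a class $\mathcal D$ of designs, the best guarantee available with $q$ parameters is
$$e_q(\mathcal D)=\sup_{\hat\theta_A}\ \inf_{d\in\mathcal D}\ e(\hat\theta_A,d).$$
The summary is chosen first and may be tailored to the historical distribution. The test is chosen once the design is known.

### 5.1 The knots of a summary

Theorem 1 attaches to every $q$-parameter summary at most $q$ time points, its *knots*, which do not depend on the design. Let $\underline\tau$ be the last knot not exceeding the horizon $\tau$, or $0$ if there is none. Then
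$$e(\hat\theta_A,d)\le\frac{I_d(\underline\tau)}{I_d}.\tag{7}$$
The reason is that a change of the hazard on $(\underline\tau,\tau]$ can be offset in the summary by a second change after $\tau$. The new trial cannot see the second change. It therefore cannot tell whether the first one is a treatment effect or is shared by both groups.

For a piecewise exponential fit, the cut points are knots. In the exponential, Weibull, Gompertz, log-logistic and log-normal families, the integrand in (2) is analytic in $t$. These fits have no knot before the end of the historical observation (Corollary 1). Hence, if $\mu(\tau)<\mu(t_{\max})$, no valid test based on such a fit has local power above $\alpha$. In particular, no choice of variance estimator makes the test of [6] valid while preserving its power.

### 5.2 Arbitrary follow-up

Let $\mathcal D_{\rm gen}$ contain all designs with $\tau_0\le R\le\tau_1$. Theorem 2 shows that, for every $q\ge1$,
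$$e_q(\mathcal D_{\rm gen})=\eta^{1/q},\qquad\eta=\frac{\mu(\tau_0)}{\mu(\tau_1)}.\tag{8}$$
The value is the same if the allocation ratio is known in advance.

The optimum is attained by a piecewise exponential reference curve. Choose cut points $0=t_0<t_1<\dots<t_{q+1}=\tau_1$ with $t_1\le\tau_0$, and a positive guess $\tilde y$ of $y_A$. In (3), use
$$K_j=\tilde y\,\mathbb 1_{(t_{j-1},t_j]},\qquad j=1,\dots,q.\tag{9}$$
Suppose that $\tilde y/y_A$ varies by a factor of at most $\rho$ on each of these $q$ intervals. By Lemma 5, the test (6) with $c_j=g(t_j)\hat\theta_{A,j}/\hat\Sigma_{A,jj}$ has efficiency at least
$$\frac{4\rho}{(1+\rho)^2}\ \min_{1\le j\le q}\frac{\mu(t_j)}{\mu(t_{j+1})}\tag{10}$$
throughout $\mathcal D_{\rm gen}$. This equals $\eta^{1/q}$ if $\tilde y=y_A$, $t_1=\tau_0$ and the values $\mu(t_j)$ form a geometric sequence. A poor guess costs little, since $\rho=1.5$ gives the factor $0.96$.

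### 5.3 Uniform accrual

The least favourable designs in (8) stop all patients at the same time on study. Staggered entry changes the order of the loss. With an accrual period $a$ and a follow-up period $f\ge0$, as in [6], $R$ is uniform on $[f,a+f]$ and $\tau=a+f$. Fix $0<a_0\le\tau_0$ and $\pi_1>0$. Let $\mathcal D_{\rm unif}$ contain all such designs with $a\ge a_0$, $\tau_0\le\tau\le\tau_1$ and $\pi\le\pi_1$.

Under (A3), Theorem 3 gives
$$\lim_{q\to\infty}q^2\big(1-e_q(\mathcal D_{\rm unif})\big)=\frac12\left(\int_{\tau_0}^{\tau_1}\sqrt{\frac{m(\tau)}{J(\tau)}}\,d\tau\right)^2,\tag{11}$$
where
$$J(\tau)=\int_0^\tau\left(\frac1{(\tau-t)\wedge a_0}+\frac{\pi_1}{a_0}\right)^{-1}d\mu(t).$$
The constant is approached with the weights
$$K_j(t)=y_A(t)\,(t_{j+1}-t)\,\mathbb 1(0<t\le t_j).\tag{12}$$
Almost all cut points lie in $[\tau_0,\tau_1]$, with a density proportional to $\sqrt{m/J}$. Each weight is a ramp that would reach zero at $t_{j+1}$ but is cut off at $t_j$.

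## 6 Application example

We take the exponential distribution from the simulations in [6], with a one-year survival rate of 50%. Suppose that the historical cohort was followed completely for $t_{\max}=\tau_1=5$ years. Then $\mu(t)=1-2^{-t}$.

Consider first a new trial with a horizon of one year and an exponential maximum likelihood fit. Let $h=-\gamma$ in the first year and $h=16\gamma/15$ afterwards. Since $\int h\,d\mu=0$, the fitted rate has the same limit distribution under the null sequence $\mathbb P^{h,h}$ as under the alternative $\mathbb P^{0,-\gamma}$. The new data have exactly the same distribution in both cases. Whatever power a test has against this alternative reappears as type I error.

Table 1 shows what the best summaries achieve.

| $\tau_0$ (years) | $q=1$ | $q=2$ | $q=3$ | $q=5$ | $q=10$ | Smallest $q$ for 90% |
|---|---|---|---|---|---|---|
| 0.5 | 0.302 | 0.550 | 0.671 | 0.787 | 0.887 | 12 |
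| 1 | 0.516 | 0.718 | 0.802 | 0.876 | 0.936 | 7 |
| 2 | 0.774 | 0.880 | 0.918 | 0.950 | 0.975 | 3 |

*Table 1: Best guaranteed efficiency $e_q(\mathcal D_{\rm gen})$, computed from (8).*

For $\tau_0=1$ and $q=3$, the optimal cut points are 1, 1.41 and 2.17 years. Reporting only the Nelson–Aalen estimates at these times, with their standard errors, corresponds to $\tilde y=1$ and $\rho=2$. By (10), this already guarantees an efficiency of 0.71.

For uniform accrual with $a_0=\tau_0=2$ and $\pi_1=1$, we find $J(\tau)=1-\zeta2^{-\tau}$ with $\zeta=\int_0^2 2^{x+2}(2+x)^{-2}dx\approx1.85$. The limit in (11) is
$$\frac{2}{\zeta\log2}\Big(\arcsin\sqrt{\zeta/4}-\arcsin\sqrt{\zeta/32}\Big)^2\approx0.40 .$$
For large $q$ the loss is thus about $0.40/q^2$. With arbitrary follow-up between two and five years it is about $0.26/q$.

## 7 Discussion

In the setting considered here, the robustness of a corrected one-sample log-rank test is limited by what the historical study reports. A fit from one of the usual families mixes early and late events, and a trial with shorter follow-up cannot separate them again. Summaries with knots avoid this problem, and (8) and (11) say how well they can do. If the individual data or the whole historical curve are available, the two-sample log-rank test or the test of [7] remains the natural choice.

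Our results do not contradict [6]. If the model is known to be correct, (5) is not needed and the corrected test keeps its asymptotic level. Moreover, the simulations in [6] use the same censoring in both groups, a case to which Corollary 1 does not apply.

There are three main limitations. First, all statements concern first-order asymptotics under local proportional hazards alternatives, and in (11) the sample size tends to infinity before $q$ does. We have not examined small samples. Second, the optimal summaries depend on the historical distribution. The cost of a wrong guess is bounded by (10), but we have not derived an analogue for (12). Third, the offsetting change of the hazard can be a large multiple of the treatment effect. An investigator who is willing to bound the size of the misspecification in advance may therefore do better than (7).

---

# Supplementary Material

## A Derivation of the efficiency bounds

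Assumptions (A1) and (A2) are in force. We use Le Cam's lemmas in the following form (Examples 6.5 and 6.7 of [16]). Suppose that a statistic and $\log(dQ_n/dP_n)$ are jointly asymptotically normal under $P_n$, and that the limit of the latter has mean equal to minus half its variance. Then $P_n$ and $Q_n$ are mutually contiguous. Under $Q_n$, the limit of the statistic is shifted by its asymptotic covariance with the log-likelihood ratio.

For $u=(h,k)$, put
$$S_n(u)=n_B^{-1/2}\Big(\int h\,dM_A+\int k\,dM_B\Big),\qquad\|u\|^2=\frac1\pi\int h^2\,d\mu+\int k^2r\,d\mu .$$
For a summary with influence function $\phi$, define the linear map
$$Lh=\mathbb E^{0,0}\Big[\phi(X_{A,1},\delta_{A,1})\int h\,dM_{A,1}\Big]\in\mathbb R^q .$$
It does not depend on the design. By the Cauchy–Schwarz inequality, it is continuous in the norm of $L^2(\mu)$.

**Lemma 1.** *Under $\mathbb P^{0,0}$,*
$$\log\frac{d\mathbb P^{u}}{d\mathbb P^{0,0}}=S_n(u)-\tfrac12\|u\|^2+o_{\mathbb P}(1),\qquad S_n(u)\overset{\mathcal D}\to\mathcal N(0,\|u\|^2).$$
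*If $\limsup\mathbb E^u[\varphi_n]\le\alpha$, then $\limsup\mathbb E^{u'}[\varphi_n]\le\Phi(\|u-u'\|-z_\alpha)$ for every $u'$. In particular, (5) holds for all bounded $h$ if it holds for all polynomials.*

*Proof.* Group A contributes
$$n_B^{-1/2}\int h\,dN_A-\int\big(e^{h/\sqrt{n_B}}-1\big)Y_A\,d\Lambda=n_B^{-1/2}\int h\,dM_A-\frac1{2n_B}\int h^2Y_A\,d\Lambda+O(n_B^{-1/2})$$
to the log-likelihood ratio, and group B contributes the analogous term. The law of large numbers and the central limit theorem give the first assertion.

Let $\sigma=\|u-u'\|$. If $\sigma=0$, the two distributions coincide. Otherwise $\ell_n=\log(d\mathbb P^{u'}/d\mathbb P^u)$ converges to $\mathcal N(-\sigma^2/2,\sigma^2)$ under $\mathbb P^u$ and to $\mathcal N(\sigma^2/2,\sigma^2)$ under $\mathbb P^{u'}$. With $\ell=\sigma z_\alpha-\sigma^2/2$, the Neyman–Pearson argument gives
$$\mathbb E^{u'}[\varphi_n]-e^{\ell}\,\mathbb E^u[\varphi_n]\le\mathbb P^{u'}[\ell_n>\ell]-e^{\ell}\,\mathbb P^u[\ell_n>\ell]\to\Phi(\sigma-z_\alpha)-e^\ell\alpha .$$
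This proves the second assertion. The last follows because polynomials are dense in $L^2(\mu)$. ∎

**Lemma 2.** *Let $\varphi_n$ be based on the summary. If $Lh=Lh'$, then $\mathbb E^{h,k}[\varphi_n]-\mathbb E^{h',k}[\varphi_n]\to0$ for every bounded $k$.*

*Proof.* By (1), Lemma 1 and Le Cam's lemmas, $U_n$ converges to $\mathcal N(\pi^{-1/2}Lh,\mathbb E[\phi\phi^T])$ under both sequences.

Fix $\varepsilon>0$. The density of $U_n+\varepsilon\xi$ at a given point is the expectation of a bounded continuous function of $U_n$. Under both sequences it therefore converges pointwise to the same normal density. By Scheffé's lemma, the total variation distance between the two distributions of $U_n+\varepsilon\xi$ tends to zero. By a diagonal argument, this remains true along some sequence $\varepsilon_n\to0$.

The data $\mathbf B_n$ are independent of $U_n+\varepsilon_n\xi$ and have the same distribution in both cases. Hence the two expectations of $\psi_n(U_n+\varepsilon_n\xi,\mathbf B_n)$ differ by $o(1)$. By contiguity, (4) also holds under $\mathbb P^{h,k}$ and $\mathbb P^{h',k}$, which proves the claim. ∎

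**Lemma 3.** *For $s\in[0,t_{\max}]$, let*
$$\mathcal L(s)=\{Lh\colon h\text{ bounded and }h=0\text{ on }[0,s]\}.$$
*The function $s\mapsto\dim\mathcal L(s)$ has at most $q$ points of discontinuity, all in $(0,t_{\max}]$. We call them the knots of the summary. If $\underline\tau$ is the last knot in $(0,\tau]$, or $0$ if there is none, then $\mathcal L(\underline\tau)=\mathcal L(\tau)$.*

*Proof.* The sets $\mathcal L(s)$ are subspaces of $\mathbb R^q$ that decrease in $s$. Take bounded functions $h_i$ that vanish on $[0,s]$ and whose images form a basis of $\mathcal L(s)$. As $s'\downarrow s$, we have $L(h_i\mathbb 1_{(s',t_{\max}]})\to Lh_i$. For $s'$ close to $s$, these vectors are thus linearly independent, and they lie in $\mathcal L(s')$.

So the dimension is non-increasing, right-continuous and takes values in $\{0,\dots,q\}$. It has at most $q$ jumps and is constant on $[\underline\tau,\tau]$. Nested subspaces of equal dimension coincide. ∎

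**Lemma 4.** *The statistic (3) is a $q$-parameter summary. Suppose that $K_c=y_Av$ vanishes after a time $s$ with $r(s)>0$, and that $\sigma^2=\int_0^s v^2/g\,d\mu>0$. Then the test (6) is based on the summary, and under $\mathbb P^{h,k}$*
$$Z_c\overset{\mathcal D}\to\mathcal N\Big(\sigma^{-1}\int v\,(k-h)\,d\mu,\ 1\Big).$$
*Consequently the test is valid, and*
$$e(\hat\theta_A,d)\ \ge\ \frac{\big(\int v\,d\mu\big)^2}{\sigma^2I_d}\ \ge\ 1-\frac1{I_d}\int_{\{g>0\}}\frac{(g-v)^2}{g}\,d\mu.\tag{13}$$
*The convergence $Z_c\to\mathcal N(0,1)$ also holds under any other common hazard and independent censoring with $y_A(s)>0$, $y_B(s)>0$ and $\int K_c^2\,d\Lambda>0$.*

*Proof.* Let $G$ be bounded and vanish after a time $s$ with $y_x(s)>0$. With probability tending to one $Y_x(s)>0$, and then
$$\sqrt{n_x}\int G\,d(\hat\Lambda_x-\Lambda)=\sqrt{n_x}\int\frac G{Y_x}\,dM_x ,$$
where we set $1/Y_x=0$ when $Y_x=0$. The right-hand side differs from $n_x^{-1/2}\int(G/y_x)\,dM_x$ by a martingale with predictable variation
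$$\int G^2\Big(\frac{n_x}{Y_x}-\frac1{y_x}\Big)^2\frac{Y_x}{n_x}\,d\Lambda .$$
This tends to zero by the Glivenko–Cantelli theorem, so the difference is $o_{\mathbb P}(1)$ by Lenglart's inequality (Section II.5.2 of [1]). This proves (1). The Glivenko–Cantelli theorem and the law of large numbers also give $n_x\int G^2\,dN_x/Y_x^2\to\int G^2/y_x\,d\Lambda$.

It follows that the numerator of $Z_c$ equals
$$n_B^{-1/2}\int\frac{K_c}{y_B}\,dM_B-\sqrt\pi\,n_A^{-1/2}\int\frac{K_c}{y_A}\,dM_A+o_{\mathbb P}(1).$$
Its asymptotic variance is $\int K_c^2(1/y_B+\pi/y_A)\,d\Lambda$, which is also the limit of $\hat V_1+\hat V_2$. So far we have used no relation between the weights, the hazard and the censoring distributions. This proves the last assertion.

Under (A2) the variance is $\int_0^s v^2(1/r+\pi)\,d\mu=\sigma^2$. The statistic has the linear form described after (4), so the test is based on the summary. The asymptotic covariance of the numerator with $S_n(h,k)$ is $\int K_c(k-h)\,d\Lambda=\int v(k-h)\,d\mu$. Le Cam's lemmas give the stated limit.

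The first inequality in (13) follows, after replacing $c$ by $-c$ if necessary. The second follows from $(\int v\,d\mu)^2/\sigma^2\ge2\int v\,d\mu-\sigma^2$. ∎

If $v=0$ almost everywhere, the right-hand side of (13) is zero, so it is still a lower bound for the efficiency.

**Lemma 5.** *Let $0=t_0<t_1<\dots<t_{q+1}=\tau_1$ with $t_1\le\tau_0$, and use the weights (9). Suppose that on each $Q_j=(t_{j-1},t_j]$, $j\le q$, the ratio $w=\tilde y/y_A$ lies between $w_j$ and $\rho w_j$ for some $w_j>0$. Then for every $d\in\mathcal D_{\rm gen}$ the test (6) with $c_j=g(t_j)\hat\theta_{A,j}/\hat\Sigma_{A,jj}$ is valid and has efficiency at least (10).*

*Proof.* The coefficients converge in probability to $c_j=g(t_j)\int_{Q_j}w\,d\mu\big/\int_{Q_j}w^2\,d\mu$, and they vanish when $r(t_j)=0$. Replacing them by their limits changes $Z_c$ by $o_{\mathbb P}(1)$. We may therefore apply Lemma 4 with $v=\sum_jc_jw\mathbb 1_{Q_j}$. Since $g$ is non-increasing,
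$$\sigma^2\le\sum_{j=1}^qg(t_j)\frac{\big(\int_{Q_j}w\,d\mu\big)^2}{\int_{Q_j}w^2\,d\mu}=\int v\,d\mu .$$
The efficiency is thus at least $\int v\,d\mu/I_d$.

Integrating $(w-w_j)(\rho w_j-w)\ge0$ over $Q_j$ gives
$$(1+\rho)w_j\int_{Q_j}w\,d\mu\ \ge\ \int_{Q_j}w^2\,d\mu+\rho w_j^2\,\mu(Q_j)\ \ge\ 2w_j\Big(\rho\,\mu(Q_j)\int_{Q_j}w^2\,d\mu\Big)^{1/2},$$
which is Kantorovich's inequality. Hence
$$\int v\,d\mu\ge\frac{4\rho}{(1+\rho)^2}\int\underline g\,d\mu,\qquad\underline g=\sum_{j=1}^qg(t_j)\mathbb 1_{Q_j}.$$

It remains to compare $\underline g$ with $g$. Let $0<x<g(0)$. As $R\ge\tau_0\ge t_1$, we have $g(t_1)=g(0)>x$. Let $j\le q$ be the largest index with $g(t_j)>x$. Then $\{\underline g>x\}=(0,t_j]$ and $\{g>x\}\subseteq[0,t_{j+1}]$. Therefore
$$\mu(\underline g>x)\ge\min_{1\le i\le q}\frac{\mu(t_i)}{\mu(t_{i+1})}\ \mu(g>x).$$
Integration over $x$ completes the proof. ∎

**Theorem 1.** *Consider a $q$-parameter summary and a design with horizon $\tau$. Every valid test based on the summary satisfies*
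$$\limsup_n\mathbb E^{0,-\gamma}[\varphi_n]\le\Phi\Big(\gamma\sqrt{I_d(\underline\tau)}-z_\alpha\Big)\quad\text{for all }\gamma>0.$$
*In particular, (7) holds.*

*Proof.* The vector $L\mathbb 1_{(\underline\tau,\tau]}$ lies in $\mathcal L(\underline\tau)$, which equals $\mathcal L(\tau)$ by Lemma 3. So there is a bounded $b$ that vanishes on $[0,\tau]$ and satisfies $Lb=L\mathbb 1_{(\underline\tau,\tau]}$. Define
$$h_0=-\gamma\pi g\,\mathbb 1_{(0,\underline\tau]},\qquad h=h_0-\gamma\,\mathbb 1_{(\underline\tau,\tau]}+\gamma b .$$
Then $Lh=Lh_0$. Validity under $\mathbb P^{h,h}$ and Lemma 2 give $\limsup\mathbb E^{h_0,h}[\varphi_n]\le\alpha$.

We have $h+\gamma=0$ on $(\underline\tau,\tau]$ and $r=0$ after $\tau$. Using $1-\pi g=1/(1+\pi r)$, we obtain
$$\|(h_0,h)-(0,-\gamma)\|^2=\gamma^2\int_0^{\underline\tau}\big(\pi g^2+r(1-\pi g)^2\big)\,d\mu=\gamma^2\int_0^{\underline\tau}g\,d\mu=\gamma^2I_d(\underline\tau).$$
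The claim follows from Lemma 1. ∎

**Corollary 1.** *Let $\phi=\int\kappa\,dM_{A,1}$, where $\kappa\colon(0,\infty)\to\mathbb R^q$ is real-analytic and square-integrable with respect to $\mu$. If $\mu(\tau)<\mu(t_{\max})$, every valid test based on the summary has $\limsup\mathbb E^{0,-\gamma}[\varphi_n]\le\alpha$ for all $\gamma>0$.*

*Proof.* Here $Lh=\int\kappa h\,d\mu$. If $c$ is orthogonal to $\mathcal L(\tau)$, then $c^T\kappa=0$ $\mu$-almost everywhere on $(\tau,t_{\max}]$, and hence on a set of positive Lebesgue measure. By analyticity $c^T\kappa$ vanishes identically, so $c$ is orthogonal to $\mathcal L(0)$. Thus $\mathcal L(\tau)=\mathcal L(0)$ and $\underline\tau=0$. Now apply Theorem 1. ∎

**Theorem 2.** *For every $q\ge1$, we have $e_q(\mathcal D_{\rm gen})=\eta^{1/q}$, and the supremum over summaries is attained. The same holds for the subclass of designs with any fixed $\pi$.*

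*Proof.* By (A1), $\mu$ is continuous and strictly increasing on $[0,\tau_1]$. So we can choose $t_0=0$ and $\tau_0=t_1<\dots<t_{q+1}=\tau_1$ with $\mu(t_j)/\mu(t_{j+1})=\eta^{1/q}$ for $1\le j\le q$.

*Upper bound:* Take any $q$-parameter summary. One of the $q+1$ intervals $(t_j,t_{j+1}]$, $0\le j\le q$, contains no knot. The design $R\equiv t_{j+1}$, with any $\pi$, belongs to $\mathcal D_{\rm gen}$. It has $\underline\tau\le t_j$, and $g$ is constant up to its horizon. Theorem 1 yields
$$e(\hat\theta_A,d)\le\frac{\mu(t_j)}{\mu(t_{j+1})}\le\eta^{1/q}.$$

*Attainment:* Apply Lemma 5 with these cut points, $\tilde y=y_A$ and $\rho=1$. ∎

**Theorem 3.** *If (A3) also holds, then $e_q(\mathcal D_{\rm unif})$ satisfies (11).*

*Proof.* All $o(\cdot)$ terms refer to $q\to\infty$ and are uniform over $\mathcal D_{\rm unif}$.

*Preliminaries:* For a design with parameters $(a,\pi,\tau)$, we have $a\,g(t)=\Gamma(\tau-t)$, where
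$$\Gamma(x)=\Big(\frac1{x\wedge a}+\frac\pi a\Big)^{-1}\ \text{ for }x>0,\qquad\Gamma(x)=0\ \text{ for }x\le0 .$$
The function $\Gamma$ increases in $a$ and decreases in $\pi$. Hence $aI_d\ge J(\tau)$, with equality for $(a,\pi)=(a_0,\pi_1)$. With $D=(1+\pi_1)/a_0$, we have
$$1\le\frac{x}{\Gamma(x)}\le1+Dx\qquad(x>0).\tag{14}$$
On $(0,a)$ we have $\Gamma'(x)=a^2/(a+\pi x)^2$, and $\Gamma$ is constant after $a$. Therefore
$$\Gamma(x)=x_+-\int(x-\ell)_+\,\nu(d\ell),\tag{15}$$
where $\nu$ has density $2\pi a^2/(a+\pi\ell)^3\le2D$ on $(0,a)$ and an atom of size $(1+\pi)^{-2}\le1$ at $a$.

Put $\beta=\sqrt{m/(2J)}$, which is continuous and positive on $[\tau_0,\tau_1]$, and $\bar\beta=\int_{\tau_0}^{\tau_1}\beta$. The right-hand side of (11) is $\bar\beta^2$.

*Lower bound on the loss:* Divide $(\tau_0,\tau_1]$ into $q+1$ intervals, over each of which $\beta$ integrates to $\bar\beta/(q+1)$. Their lengths are $O(1/q)$. For any $q$-parameter summary, one of them, say $(s,\tau]$, contains no knot. For the design $(a_0,\pi_1,\tau)$, Theorem 1, (14) and uniform continuity give
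$$1-e(\hat\theta_A,d)\ge\frac1{J(\tau)}\int_s^\tau\Gamma(\tau-t)\,m(t)\,dt=(1+o(1))\,\beta(\tau)^2(\tau-s)^2=(1+o(1))\frac{\bar\beta^2}{q^2}.$$
The error terms are uniform over the intervals, and hence over the summaries. So $\liminf q^2(1-e_q)\ge\bar\beta^2$.

*Construction of the summary:* Fix $\varepsilon\in(0,1)$. Let $p$ be a continuous, positive probability density on $[0,\tau_1]$ that equals $(1-\varepsilon)\beta/\bar\beta$ on $[\tau_0,\tau_1]$. Let $0=t_0<\dots<t_{q+1}=\tau_1$ divide its mass equally. Write $\Delta_j=t_{j+1}-t_j$ and $\Delta=\max_j\Delta_j=O(1/q)$. We use the weights (12), that is, $K_j=y_Av_j$ with
$$v_j(t)=(t_{j+1}-t)\,\mathbb 1(0<t\le t_j),\qquad j=1,\dots,q.$$
For convenience, set $v_0=v_{-1}=0$, $t_{-1}=0$ and $\Delta_{-1}=0$.

*Approximation of one ramp:* For $s=t_j+\vartheta\Delta_j$ with $0\le j\le q$ and $0<\vartheta\le1$, define
$$\chi_s=\vartheta v_j+(1-\vartheta)v_{j-1}.$$
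Put $\chi_s=0$ for $s\le0$. For $t>0$, let $\mathcal E_s(t)=(s-t)_+-\chi_s(t)$. This vanishes for $s\le0$. For $s>0$, substitution gives
$$\mathcal E_s(t)=\begin{cases}(1-\vartheta)(t_j-t),&t_{j-1}<t\le t_j,\\ s-t,&t_j<t\le s,\\ 0,&\text{otherwise.}\end{cases}$$
In particular,
$$0\le\mathcal E_s(t)\le(s-t)_+\,\mathbb 1(s-t\le2\Delta).\tag{16}$$
Since $s-t\ge t_j-t$, we also obtain
$$\int_0^s\frac{\mathcal E_s(t)^2}{s-t}\,dt\le\frac{(1-\vartheta)^2\Delta_{j-1}^2+\vartheta^2\Delta_j^2}{2}\le\frac{\max(\Delta_{j-1},\Delta_j)^2}{2}.\tag{17}$$

*Choice of the test:* Consider a design with $\tau\in(t_j,t_{j+1}]$, and let
$$\bar v=\chi_\tau-\int\chi_{\tau-\ell}\,\nu(d\ell).$$
This is a linear combination of $v_1,\dots,v_j$. It vanishes after $t_j$, and $r(t_j)>0$. By (15),
$$\Gamma(\tau-t)-\bar v(t)=\mathcal E_\tau(t)-\int_{(0,a)}\mathcal E_{\tau-\ell}(t)\,\nu(d\ell)-\nu(\{a\})\,\mathcal E_{\tau-a}(t).\tag{18}$$
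Write $|F|_d^2=\int_0^\tau F(t)^2/\Gamma(\tau-t)\,d\mu(t)$. Applying (13) with $v=\bar v/a$ and using $aI_d\ge J(\tau)$, we get
$$1-e(\hat\theta_A,d)\le\frac{|\Gamma(\tau-\cdot)-\bar v|_d^2}{J(\tau)}.\tag{19}$$
We bound the three summands in (18) separately.

*First summand:* By continuity of $p$, both $\Delta_{j-1}$ and $\Delta_j$ equal $(1+o(1))/(q\,p(\tau))$. On the support of $\mathcal E_\tau$ we have $m(t)=(1+o(1))\,m(\tau)$. So (14), (16) and (17) give
$$|\mathcal E_\tau|_d^2\le(1+o(1))\,\frac{m(\tau)}{2q^2p(\tau)^2}.$$

*Second summand:* By (16) and the bound on the density of $\nu$, its absolute value is at most
$$2D\int_t^{\min(\tau,\,t+2\Delta)}(s-t)\,ds=D\min(\tau-t,2\Delta)^2 .$$
By (14) and $\mu(\tau)\le1$, its squared norm is at most $D^2(1+D\tau_1)(2\Delta)^3=o(q^{-2})$.

*Third summand:* By (16), it is bounded by $2\Delta$ and supported on an interval of length at most $2\Delta$. On that interval $\tau-t\ge a$, so $1/\Gamma(\tau-t)=(1+\pi)/a\le D$. Its squared norm is at most $4D\Delta^2\sup_s\mu((s-2\Delta,s])$. This is $o(q^{-2})$ because $t\mapsto\mu(t)$ is uniformly continuous.

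*Conclusion:* The function $J$ is bounded away from zero on $[\tau_0,\tau_1]$. By (19) and the triangle inequality,
$$\limsup_{q\to\infty}q^2\big(1-e_q(\mathcal D_{\rm unif})\big)\le\max_{\tau_0\le\tau\le\tau_1}\frac{\beta(\tau)^2}{p(\tau)^2}=\frac{\bar\beta^2}{(1-\varepsilon)^2}.$$
Letting $\varepsilon\downarrow0$ proves (11). ∎
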